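\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{tikz}
\usepackage{url}

\title{A Telescoping Sum to Prove Global Convergence in Economic Load Dispatch With Valve-Point Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Sharing a demand among generating units at least cost becomes a nonsmooth and nonconvex problem once \emph{valve-point effects} enter the model. Azzam, Selvan, Lef\`evre, and Absil proposed to solve it by minimizing a piecewise-quadratic under-approximation of the cost, adding breakpoints at the minimizer, and repeating. They proved convergence to the global minimum by means of a uniform Lipschitz estimate and two compactness arguments by contradiction. In this paper, we derive their theorem in full from a single elementary inequality: the error of a chord of the sine at a new breakpoint is at most a quarter of the resulting decrease in the sum of the squared segment lengths. Adding these inequalities over the iterations shows that the optimality gaps have a finite sum, and the theorem follows at once. The same computation bounds the number of iterations needed to reach any prescribed accuracy.
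\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{T}{he economic load dispatch problem} (ELDP) asks for the cheapest way to meet a power demand with a given set of generators. In the model of Walters and Shebl\'e~\cite{Walters93}, the opening of the steam valves adds a rectified sine to the quadratic fuel cost of each unit. The total cost may then have many local minima, so that a local method cannot certify its own output.

Such a certificate can be obtained by minimizing under-approximations of the cost with a mixed-integer programming solver. Pedroso, Kubo, and Viana~\cite{Pedroso14} do so while subdividing more and more finely the interval between valve points that contains the current solution. Azzam, Selvan, Lef\`evre, and Absil~\cite{Azzam14} add at most one breakpoint per unit and per iteration, placed at the current solution. Their main theorem states that the resulting lower and upper bounds converge to the optimal cost and that all limit points of the iterates are global minimizers. The approach was pursued in~\cite{Absil18} and carried over to dynamic and network-constrained dispatch in~\cite{VanHoorebeeck19,VanHoorebeeck20}.

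Refinement at the current solution is also used outside power systems, for instance by D'Ambrosio, Lee, and W\"achter~\cite{DAmbrosio09} for separable nonconvex programs and by Sinha \emph{et al.}~\cite{Sinha22} for concave minimization. Brun and Sun~\cite{Brun24} prove finite termination when the objective is separable and concave, a hypothesis that the ELDP cost does not satisfy in general. The customary convergence argument for schemes of this kind is familiar from the methods of Kelley~\cite{Kelley60}, Piyavskii~\cite{Piyavskii72}, and Shubert~\cite{Shubert72}. An iterate with a large gap must lie far from all earlier iterates, and compactness prevents this from happening infinitely often. The proof in~\cite{Azzam14} is of this type.

The present paper takes another route, with two benefits. (i)~The theorem of~\cite{Azzam14} is obtained, for the same algorithm and under the same assumptions, by summing one inequality in one variable. No Lipschitz estimate, extraction of a subsequence, or argument by contradiction is needed. (ii)~The conclusion is stronger: the sum of all the gaps is bounded by an explicit constant.

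The ingredients are classical. One is the textbook error bound for linear interpolation. The other is the sum-of-squares invariant behind the pile-splitting puzzle~\cite{Bogomolny}, in which piles are repeatedly cut in two and the products of the parts are added up. The closest precedent we know for the technique is in online learning, where Kimber and Long~\cite{Kimber95} use potential functions to bound sums of powers of the errors of linear interpolation at arbitrarily ordered points; see also~\cite{Geneson21}. Our contribution is to observe that these two ingredients suffice for the convergence theorem. None of the cited results is assumed in the proof.

Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:bound} establishes the inequality. The algorithm is recalled and the theorem proved in Section~\ref{sec:convergence}. Section~\ref{sec:comparison} sets the argument beside the earlier ones, and Section~\ref{sec:conclusion} mentions two extensions.

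\section{Problem statement}
\label{sec:problem}

In this section, we write the lossless static ELDP of~\cite{Azzam14} in a form suited to the proof.

The outputs $\vec p=(p_1,\dots,p_n)$ of the $n$ units must meet the demand $p_D$ and respect the capacity limits. They thus range over the \emph{feasible set}
\[
P=\Big\{\vec p\in\R^n:\ \sum_{i=1}^n p_i=p_D,\ \ p_i^{\min}\le p_i\le p_i^{\max}\ \ \forall i\Big\},
\]
assumed nonempty. The ELDP consists in minimizing over $P$ the cost
\begin{equation}
\label{eq:f}
f(\vec p)=q(\vec p)+\sum_{i=1}^n d_i\,\big|\sin\big(e_i(p_i-p_i^{\min})\big)\big|,
\end{equation}
where $q(\vec p)=\sum_{i}(a_ip_i^2+b_ip_i+c_i)$ and $d_i,e_i>0$. Its optimal value is denoted by $f^*$.

As in~\cite{Azzam14}, we measure the distance from the argument of the $i$th sine to the nearest multiple of $\pi$:
\[
\tau_i(\vec p)=\min_{k\in\mathbb Z}\big|e_i(p_i-p_i^{\min})-k\pi\big|\in[0,\pi/2].
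\]
Since $|\sin|$ is even and $\pi$-periodic, \eqref{eq:f} becomes
\begin{equation}
\label{eq:folded}
f(\vec p)=q(\vec p)+\sum_{i=1}^n d_i\sin\tau_i(\vec p).
\end{equation}

\section{A simple error bound for piecewise linear approximation}
\label{sec:bound}

We now compare the sine with its chords. A \emph{breakpoint set} is a finite set $\X=\{X_0,\dots,X_N\}$ with $0=X_0<\dots<X_N=\pi/2$. Let $s_\X$ be the function that agrees with the sine on $\X$ and is affine on each segment $[X_{j-1},X_j]$, and let
\[
Q(\X)=\sum_{j=1}^N (X_j-X_{j-1})^2 .
\]
The error of $s_\X$ at a point is controlled by the amount that $Q$ loses when this point becomes a breakpoint (\figurename~\ref{fig:squares}).

\begin{proposition}
\label{prop:chord}
For every breakpoint set $\X$ and every $t\in[0,\pi/2]$,
\begin{equation}
\label{eq:key}
0\le \sin t-s_\X(t)\le \tfrac14\big[Q(\X)-Q(\X\cup\{t\})\big].
\end{equation}
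\end{proposition}
\begin{IEEEproof}
Let $[u,v]$ be a segment that contains $t$. On this segment, $r=\sin-s_\X$ satisfies $r''=-\sin\in[-1,0]$. Hence $r(x)$ and $\frac12(x-u)(v-x)-r(x)$ are concave on $[u,v]$. Both vanish at $u$ and $v$, so both are nonnegative. Therefore
\begin{align*}
0\le r(t)&\le\tfrac12(t-u)(v-t)\\
&=\tfrac14\big[(v-u)^2-(t-u)^2-(v-t)^2\big],
\end{align*}
and the last bracket equals $Q(\X)-Q(\X\cup\{t\})$.
\end{IEEEproof}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.75]
\fill[gray!35] (1,2.2) rectangle (2.2,4);
\fill[gray!35] (2.2,1) rectangle (4,2.2);
\draw[dotted] (0,0) rectangle (5,5);
\draw (0,0) rectangle (1,1);
\draw (1,1) rectangle (4,4);
\draw (4,4) rectangle (5,5);
\draw[dashed] (2.2,1)--(2.2,4);
\draw[dashed] (1,2.2)--(4,2.2);
\draw[dotted] (2.2,0)--(2.2,1);
\draw[dotted] (4,0)--(4,1);
\node[below] at (0,0) {$0$};
\node[below] at (1,0) {$u$};
\node[below] at (2.2,0) {$t$};
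\node[below] at (4,0) {$v$};
\node[below] at (5,0) {$\pi/2$};
\end{tikzpicture}
\caption{The solid squares have total area $Q(\X)$. Inserting $t$ removes the shaded area, which is at least four times the error at $t$.}
\label{fig:squares}
\end{figure}

\section{Global convergence based on a telescoping sum}
\label{sec:convergence}

In this section, we recall the adaptive method of~\cite[Algorithm~1]{Azzam14} and prove that it converges. The method keeps a breakpoint set $\X_{i,m}$ for each unit $i$ at each iteration $m$. Its surrogate cost is obtained by putting chords in place of the sines in~\eqref{eq:folded}:
\begin{equation}
\label{eq:g}
g_m(\vec p)=q(\vec p)+\sum_{i=1}^n d_i\,s_{\X_{i,m}}\big(\tau_i(\vec p)\big).
\end{equation}

\begin{algorithm}
\caption{The adaptive method of Azzam \emph{et al.}~\cite{Azzam14}}
\label{al:adaptive}
\begin{algorithmic}[1]
\STATE $\X_{i,0}\gets\{0,\pi/2\}$ for $i=1,\dots,n$
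\FOR{$m=0,1,\dots$}
  \STATE $\vec p_m\gets$ any global minimizer of $g_m$ over $P$ \label{step:solve}
  \STATE $t_{i,m}\gets\tau_i(\vec p_m)$ for $i=1,\dots,n$ \label{step:t}
  \STATE $\X_{i,m+1}\gets\X_{i,m}\cup\{t_{i,m}\}$ for $i=1,\dots,n$
  \STATE $g_m^*\gets g_m(\vec p_m)$ and $\delta_m\gets f(\vec p_m)-g_m^*$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In practice, the loop is left as soon as the \emph{gap} $\delta_m$ falls below a tolerance $\epsilon>0$. The convergence theorem concerns the sequence produced without this test.

In~\cite{Azzam14}, steps~\ref{step:solve} and~\ref{step:t} are performed together by solving a mixed-integer quadratic program (MIQP), and the two descriptions agree. Indeed, once the variables that select the active segments are eliminated, the MIQP~\cite[(9)]{Azzam14} reads
\begin{align*}
\min_{\vec p,k,t}~~& q(\vec p)+\sum_{i=1}^n d_i\,s_{\X_{i,m}}(t_i)\\
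\text{s.t.}~~& \big|e_i(p_i-p_i^{\min})-k_i\pi\big|\le t_i\le\pi/2,\\
& \vec p\in P,\quad k_i\in\{0,1,\dots\}.
\end{align*}
For fixed $\vec p\in P$, we have $e_i(p_i-p_i^{\min})\ge0$, so the admissible values of $t_i$ form the interval $[\tau_i(\vec p),\pi/2]$. As $d_is_{\X_{i,m}}$ is strictly increasing, the only optimal choice is $t_i=\tau_i(\vec p)$, and it gives the value $g_m(\vec p)$.

We can now prove~\cite[Theorem~2]{Azzam14}, to which we add the bound~\eqref{eq:sum}.

\begin{theorem}[summable gaps and global convergence]
\label{th:main}
Every sequence generated by Algorithm~\ref{al:adaptive} satisfies $\delta_m\ge0$ for all $m$ and
\begin{equation}
\label{eq:sum}
\sum_{m=0}^\infty\delta_m\le C:=\frac{\pi^2}{16}\sum_{i=1}^n d_i .
\end{equation}
Moreover, $g_m^*\to f^*$ and $f(\vec p_m)\to f^*$ as $m\to\infty$, and each limit point of $(\vec p_m)$ minimizes $f$ over $P$.
\end{theorem}
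\begin{IEEEproof}
The first inequality in~\eqref{eq:key} gives $g_m\le f$, whence
\begin{equation}
\label{eq:sandwich}
g_m^*\le f^*\le f(\vec p_m)=g_m^*+\delta_m .
\end{equation}
The second one gives
\begin{align*}
\delta_m&=\sum_{i=1}^n d_i\big[\sin t_{i,m}-s_{\X_{i,m}}(t_{i,m})\big]\\
&\le\frac14\sum_{i=1}^n d_i\big[Q(\X_{i,m})-Q(\X_{i,m+1})\big].
\end{align*}
The right-hand side telescopes when summed over $m$. Since $Q\ge0$ and $Q(\X_{i,0})=\pi^2/4$, this proves~\eqref{eq:sum}. Thus $\delta_m\to0$, and both limits follow from~\eqref{eq:sandwich}. Finally, $P$ is closed and $f$ is continuous, so each limit point of $(\vec p_m)$ lies in $P$ and has cost $f^*$.
\end{IEEEproof}

Note that, by~\eqref{eq:sum}, at most $C/\epsilon$ iterations have $\delta_m\ge\epsilon$. With the stopping test in place, the method therefore solves at most $\lfloor C/\epsilon\rfloor+1$ MIQP problems, whatever the demand, the capacities, and the coefficients $a_i,b_i,c_i,e_i$. This bound says nothing about the time taken by each of these problems.

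\section{Comparison with earlier proofs}
\label{sec:comparison}

The proof in~\cite{Azzam14} first finds a Lipschitz constant common to $f$ and all the $g_m$, and uses $g_m\le g_{m+1}\le f$ to show that $(g_m^*)$ converges. It then identifies the limit by contradiction, using a convergent subsequence and the exactness of each surrogate at all earlier iterates. A second subsequence and a second contradiction deal with $f(\vec p_m)$.

For a fair comparison, we also consider the shortest form of the compactness argument that we know. One checks that $g_m\le f$, that $f-g_m$ has a Lipschitz constant $K$ independent of $m$, and that $f-g_m$ vanishes at $\vec p_\ell$ for all $\ell<m$. This gives $\delta_m\le K\|\vec p_m-\vec p_\ell\|$; a related estimate appears in~\cite[Theorem~6]{Sinha22}. If $\delta_m$ did not tend to zero, infinitely many iterates would be separated from one another by a fixed positive distance, against the Bolzano--Weierstrass theorem. One then concludes from~\eqref{eq:sandwich}. This condensed argument is our benchmark for the later literature; we have not compared line by line with the proofs in~\cite{Absil18,VanHoorebeeck19,VanHoorebeeck20}.

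Table~\ref{tab:steps} lists what each argument requires, leaving aside the last step on limit points, which is common to all three. Each of them needs the concavity of the sine to get $g_m\le f$. In Proposition~\ref{prop:chord}, that same concavity argument also yields the upper bound, and only a summation remains. In particular, two iterates are never compared with each other.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Steps required by the three arguments}
\label{tab:steps}
\centering
\begin{tabular}{lccc}
\hline
\bfseries Step & \bfseries \cite{Azzam14} & \bfseries Condensed & \bfseries Here\\
\hline
Chord bound by concavity & one side & one side & two sides\\
Monotonicity of $(g_m)$ & yes & no & no\\
Uniform Lipschitz constant & yes & yes & no\\
Exactness at earlier iterates & yes & yes & no\\
Bolzano--Weierstrass & twice & once & no\\
Argument by contradiction & twice & once & no\\
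Telescoping sum & no & no & once\\
\hline
\end{tabular}
\end{table}

The compactness argument remains the more general one, since it needs neither a separable cost nor a bound on the curvature. The ELDP has both, and using them gives $\sum_m\delta_m\le C$ where that argument gives $\delta_m\to0$.

\section{Conclusion}
\label{sec:conclusion}

The global convergence of the adaptive method of~\cite{Azzam14} comes down to one fact: each gap is bounded by the decrease of a nonnegative quantity, namely a weighted sum of squared segment lengths.

The proof makes no use of the form of $P$ or $q$. Theorem~\ref{th:main} therefore holds for Algorithm~\ref{al:adaptive}, with the same constant, for any nonempty compact feasible set and any continuous $q$. This covers transmission losses and network constraints, as long as the surrogate problems are solved globally.

The sine may also be replaced in~\eqref{eq:folded} by any twice continuously differentiable function $\varphi$ on $[0,\pi/2]$ with $-M\le\varphi''\le0$, the surrogates being built from the chords of $\varphi$. The parabola in the proof of Proposition~\ref{prop:chord} is then multiplied by $M$, and so is the constant $C$.

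\end{document}
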